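# The Limits of Preconditioner Alignment: Tight Error Floors for Federated Shampoo on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAC counters preconditioner drift by averaging the clients' preconditioner states and correcting their local steps with a global direction. We determine its worst-case accuracy with the inverse-fourth-root (Shampoo) preconditioner on an $n\times n$ layer. We assume smooth objectives, exact and bounded gradients, full participation and small damping. Let $\sigma^2$ bound the mean-square gradient heterogeneity, and let $a$ be the fraction of the state that a client overwrites in one round.

(i) **Averaging.** As the stepsize vanishes, the worst-case floor on the gradient norm is $\Theta\big((\sqrt a\,n^{1/4}+a\sqrt n)\sigma\big)$. On one convex problem the loss diverges from every initial point, which refutes the convergence theorem stated for FedPAC.

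(ii) **Optimal alignment.** Consider all server rules that keep diagonal states diagonal and enlarge the trace by a factor of at most $\rho\ge1$. If $a\le\min\{1/2,\rho/10^4\}$, the best possible floor is $\Theta(\min\{\chi^{1/2},\chi^{3/8}\}\sigma)$, where $\chi=an^{1/3}/\rho$. A rule built from the $2/3$ power of the averaged state attains it and lowers the width exponent from $1/2$ to $1/8$.

Both upper bounds rest on dimension-free inequalities for the bias of Shampoo.

## 1. Introduction

Matrix preconditioners such as Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) have become practical tools for centralized training. They are harder to use in federated learning (FL), because each client fits its preconditioner to its own data. The server then averages updates computed in different geometries.

Liu et al. (2026) call this effect *preconditioner drift* and propose FedPAC to remove it. Its *alignment* step restarts every client from the average preconditioner state. Its *correction* step mixes the previous global direction into every local update. Their Theorem 5.7 states a stationarity bound that tends to zero and has no heterogeneity term.

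However, alignment acts only between rounds. During $K$ local steps with decay $\beta_2$, a client replaces a fraction $a=1-\beta_2^K$ of the shared state by its own statistics. This leads to our first question:

*How much error survives alignment and correction?*

A natural approach is to examine the equilibria of the algorithm. For $a\le1/4$, we show that they all have gradient norm at most $2\sqrt a\,\sigma$, whatever the width. This badly underestimates the error. The averaged preconditioner amplifies directions of low variance, and a wide layer can have many of them. Their small biases can together outweigh the descent along a dominant direction, so that the model moves uphill forever. Since the shared geometry causes this amplification, a second question follows:

*Can the server do better by broadcasting something other than the average?*

We answer both questions up to absolute constants, for one square layer with exact gradients, full participation and Assumptions 5.1–5.3. Our contributions are:

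- **The floor of FedPAC.** It has order $(\sqrt a\,n^{1/4}+a\sqrt n)\sigma$. The lower bound holds for every correction weight in $[0,1)$, every initial point, and every nonincreasing stepsize schedule with infinite sum.
- **The floor of the best alignment rule.** No rule that preserves diagonality and respects a fixed trace budget has a floor bounded independently of the width. For $a\le\min\{1/2,\rho/10^4\}$, our *tempered alignment* matches this lower bound with no extra communication.
- **Bias inequalities for Shampoo.** We bound the effect of inserting a gradient into both of its own Kronecker factors. The constants do not depend on dimension, damping or condition number.

## 2. Related Work

### 2.1 First-order FL on heterogeneous data

SCAFFOLD (Karimireddy et al., 2020) cancels client drift with control variates. FedCM (Xu et al., 2021) uses the global-direction mixing that FedPAC adopts as its correction. Cheng et al. (2024) prove that this mixing removes the need for a heterogeneity bound with local SGD and full participation. Our lower bound shows that the benefit is lost when clients adapt their preconditioners.

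### 2.2 Adaptive and matrix preconditioners

Reddi et al. (2018) make Adam fail by using rare large gradients. The scalar building block of our hard problems is a federated version of theirs. Ward et al. (2019) and Défossez et al. (2022) control the correlation between a gradient and a scalar or diagonal preconditioner. Lemma A.2 is a noncommutative, two-sided counterpart of that step. Li et al. (2026) prove convergence of centralized Shampoo with averaging parameters that depend on the horizon.

### 2.3 Preconditioning in FL

Unsynchronized adaptive states are known to prevent convergence (Chen et al., 2020; Wang et al., 2021). Takezawa et al. (2025) show that Muon with private momentum can stall at a gradient norm of the order of the heterogeneity. For Muon with averaged momentum, Zhang and Gao (2025) prove an upper bound containing a term of order $(1-\beta_1)K\sqrt n\,\sigma$. Mime (Karimireddy et al., 2021) avoids local adaptation by freezing the state within a round.

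The closest work is FedMIX-P (Liu, 2026), which observes that synchronization at the start of a round can leave a bias. For a related method, it proves an upper bound in terms of assumed drift and spectral bounds, and gives a two-client nonstationary fixed point.

None of these federated lower bounds grows with the width. We obtain matching bounds for the actual Kronecker recursion, without drift or spectral assumptions, and then optimize over the server's rule.

## 3. A Unified Model of Alignment

### 3.1 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $X\in\mathbb R^{n\times n}$, with $n\ge2$. Gradients are exact and all clients participate. The symbol $\mathbb E$ denotes the average over clients, and $\|\cdot\|$ is the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.2 FedPAC with Kronecker Factors

**Algorithm 1.** Set $A^0=B^0=D^0=0$. Round $r$ has three stages.

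1. *Alignment.* Client $i$ sets $(X_{i,0},A_{i,0},B_{i,0},M_{i,0})=(X^r,A^r,B^r,0)$.
2. *Corrected local steps.* For $k=1,\dots,K$, with $G=\nabla f_i(X_{i,k-1})$,
$$
\begin{aligned}
A_{i,k}&=\beta_2A_{i,k-1}+(1-\beta_2)GG^\top,\\
B_{i,k}&=\beta_2B_{i,k-1}+(1-\beta_2)G^\top G,\\
M_{i,k}&=\beta_1M_{i,k-1}+(1-\beta_1)G,\\
U_{i,k}&=(A_{i,k}+\delta I)^{-1/4}M_{i,k}(B_{i,k}+\delta I)^{-1/4},\\
X_{i,k}&=X_{i,k-1}-\eta_r\big[(1-\beta)U_{i,k}+\beta D^r\big].
\end{aligned}
$$
3. *Aggregation.* The server sets $X^{r+1}=\mathbb EX_{i,K}$ and $D^{r+1}=(X^r-X^{r+1})/(K\eta_r)$. An *alignment rule* produces $(A^{r+1},B^{r+1})$ from the uploads so far.

FedPAC uses *averaging*: $A^{r+1}=\mathbb EA_{i,K}$ and $B^{r+1}=\mathbb EB_{i,K}$. The preconditioner is the one that Liu et al. (2026, §3.2) list under SOAP, with root order four. Our $A,B$ are their $L,R$. Momentum is not part of the aligned state, and we restart it every round.

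Write
$$a_k=1-\beta_2^k,\qquad a=a_K,\qquad w_k=1-\beta_1^k,\qquad w=\tfrac1K\textstyle\sum_kw_k .$$
With $U^r=\frac1K\sum_k\mathbb EU_{i,k}$, the server follows
$$D^{r+1}=\beta D^r+(1-\beta)U^r,\qquad X^{r+1}=X^r-K\eta_rD^{r+1}.\tag{1}$$

### 3.3 Admissible Rules and the Error Floor

Under any rule, the server can recover the moving average of $\mathbb EGG^\top$ over all past steps:
$$\hat A^0=0,\qquad \hat A^{r+1}=\beta_2^K(\hat A^r-A^r)+\mathbb EA_{i,K}.\tag{2}$$
Define $\hat B^r$ likewise. The two matrices have equal traces, and averaging broadcasts exactly $(\hat A^r,\hat B^r)$.

**Definition 1 (Admissible rule).** For $\rho\ge1$, a deterministic rule is *$\rho$-admissible* if:

- its outputs $A^r,B^r$ are positive semidefinite, with traces at most $\rho\operatorname{tr}\hat A^r$;
- they are diagonal whenever all factors uploaded so far are diagonal.

Some budget is needed, because an arbitrarily large broadcast switches local adaptation off. By induction from (2), the budget $\rho=1$ is met by any rule whose output trace is at most the average uploaded trace. The class therefore includes arithmetic, geometric and harmonic means. It also includes averages of low-rank truncations, with ties broken along coordinate axes.

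**Definition 2 (Error floor).** For a rule $\mathcal R$ and constant stepsize $\eta$, let
$$\Phi(\mathcal R)=\sup\ \limsup_{\eta\to0}\ \liminf_{r\to\infty}\|\nabla f(X^r)\|.$$
The supremum is over initial points and over problems, with any $N$, that satisfy Assumptions 5.1 and 5.2.

## 4. Our Rule: Tempered Alignment

The clients and the correction step stay unchanged. The server does two things.

**(1) Tracking the moments.** It maintains $\hat A^r$ and $\hat B^r$ by (2).

**(2) Tempering their spectra.** Let $\gamma=1200a$ and $T^r=\operatorname{tr}[(\hat A^r)^{2/3}]+\operatorname{tr}[(\hat B^r)^{2/3}]$. The server broadcasts
$$A^r=\gamma\hat A^r+\frac{\rho\operatorname{tr}\hat A^r}{2T^r}(\hat A^r)^{2/3},\qquad B^r=\gamma\hat B^r+\frac{\rho\operatorname{tr}\hat A^r}{2T^r}(\hat B^r)^{2/3},\tag{3}$$
or zero if $T^r=0$.

The $2/3$ power shifts weight toward the low-variance directions whose biases averaging amplifies. The linear term keeps local adaptation small in the dominant directions. The rule is continuous, and it is $\rho$-admissible when $a\le\rho/10^4$.

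## 5. Theoretical Analysis

All results use the following assumptions unless stated otherwise. The proofs are in the appendices.

**Assumption 5.1 (Smoothness and bounded gradients).** For some finite $L$ and $\Gamma$, each $f_i$ is $L$-smooth and $\|\nabla f_i\|\le\Gamma$. The average $f$ is bounded below.

**Assumption 5.2 (Bounded heterogeneity).** For all $X$, $\mathbb E\|\nabla f_i(X)-\nabla f(X)\|^2\le\sigma^2$.

**Assumption 5.3 (Hyperparameters).** We have $\beta\in[0,1)$, $\beta_2\in(0,1)$, $0\le\beta_1\le\beta_2$ and $0<\delta\le\sigma^2/(4n)$.

**Theorem 5.4 (Error floor of averaging).** Let $\theta=a\sqrt n$. Then
$$\Phi(\text{averaging})\asymp(\sqrt\theta+\theta)\,\sigma .$$
More precisely:

(a) For every problem and initial point,
$$\limsup_{\eta\to0}\limsup_{R\to\infty}\frac1R\sum_{r<R}\|\nabla f(X^r)\|\le(15\sqrt\theta+108\,\theta)\sigma .$$

(b) There is a problem with convex clients, depending only on $(n,a,\sigma,L)$, with the following property. For every initial point and all nonincreasing stepsizes with $\sum_r\eta_r=\infty$, we have $f(X^r)\to\infty$, and $\|\nabla f(X^r)\|\gtrsim(\sqrt\theta+\theta)\sigma$ for all large $r$. If $an\ge401$, this problem also satisfies $\|\nabla f_i-\nabla f\|\le\sigma$ for every $i$.

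Call $X$ an *equilibrium* if the small-step limit of the update, defined in (4) below, vanishes at $X$. For $K=1$, these are the models at the fixed points of Algorithm 1.

**Proposition 5.5 (Equilibria).** Under averaging with $a\le1/4$, every equilibrium satisfies $\|\nabla f(X)\|\le2\sqrt a\,\sigma$.

**Theorem 5.6 (Error floor of optimal alignment).** Let $\rho\ge1$ and $\chi=an^{1/3}/\rho$.

(a) Every $\rho$-admissible rule has $\Phi\gtrsim\min\{\chi^{1/2},\chi^{3/8}\}\,\sigma$. A single problem with convex clients shows this for all such rules.

(b) If $a\le\min\{1/2,\rho/10^4\}$, the rule (3) has $\Phi\lesssim\min\{\chi^{1/2},\chi^{3/8}\}\,\sigma$.

The appendix of Liu et al. (2026) uses a second form of SOAP, which runs Adam in the eigenbases of the factors. For that form we prove only a lower bound, which holds even without drift.

**Proposition 5.7 (Divergence at zero drift).** Run Algorithm 1 with averaging, but let $U_{i,k}$ be the undamped Adam direction in the eigenbases of the factors. The Adam states restart every round, $0/0=0$, and the bases are tracked by QR iteration from $I$. Let $n=2m+1$ with $m$ a power of two. There are three convex clients with $\|\nabla f_i-\nabla f\|\le\sigma$, and an initial point, such that for every constant $\eta\le1$:

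- all clients hold identical factors at every step;
- $f(X^r)\to\infty$, and $\|\nabla f(X^r)\|\ge(n-1)\sigma/50$ for all $r$.

**(1) What limits FedPAC?** Take $\beta_1=0$ in Theorem 5.4(b). On the reachable states $0\preceq A,B\preceq\Gamma^2I$, the preconditioner is coercive, bounded and Lipschitz in the state. The drift is bounded and there is no gradient noise. Theorem 5.7 of Liu et al. (February 2026 version) then predicts that the average squared gradient norm tends to zero, and it does not. A valid bound must contain the floor of Theorem 5.4. Their SOAP setting $\beta_2=0.95$, $K=50$ gives $a\approx0.92$, where this floor has order $\sqrt n\,\sigma$.

**(2) How much can a better rule gain?** To guarantee accuracy $\varepsilon\ll\sigma$, averaging needs $a\lesssim\varepsilon^2/(\sigma^2n^{1/2})$. With the same trace budget, the best admissible rule needs $a\lesssim\varepsilon^2/(\sigma^2n^{1/3})$. For fixed $a$ and $\rho$ in the range of Theorem 5.6(b), tempering reduces the growth of the floor from $n^{1/2}$ to $n^{1/8}$. No admissible rule reduces it further.

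## 6. Conclusion

With Kronecker preconditioners, alignment and correction leave an error floor that grows with the width of the layer. For $a\le1/4$, this growth cannot be seen at the equilibria. We found the order of the floor for averaging and, in the range of Theorem 5.6(b), for the best admissible rule. In that range, averaging is suboptimal by a polynomial factor in the width.

## 7. Limitations and Future Work

**Setting.** The upper bounds assume exact gradients and full participation. They are limits as $\eta\to0$ and give no round complexity. Shared momentum and heavy damping are not covered.

**Optimal rule.** Theorem 5.6 is for mean-square heterogeneity, and its upper bound does not cover $a>1/2$.

**Practice.** The results are worst-case and the constants are not optimized. We ran no experiments.

## Appendix A. A Key Lemma: The Bias of Shampoo

### A.1 Setup and Notation

We use three standard facts (Bhatia, 1997).

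- If $0\prec A\preceq A'$ and $0\le p\le1$, then $A^p\preceq A'^p$ and $A'^{-p}\preceq A^{-p}$.
- For concave $F$ and $S\succeq0$, $\operatorname{tr}F(S)\le\sum_jF(S_{jj})$ in any orthonormal basis.
- For $x>0$, $x^{-1/4}=c_0\int_0^\infty t^{-1/4}(x+t)^{-1}dt$, where $c_0=1/(\pi\sqrt2)<1/4$.

Let $G$ be a finitely supported random matrix with mean $\bar G$. Put $\bar A=\mathbb EGG^\top$ and $\bar B=\mathbb EG^\top G$. For $A,B\succ0$ and $b>0$, define
$$A_G=A+bGG^\top,\qquad B_G=B+bG^\top G,$$
$$PV=A^{-1/4}VB^{-1/4},\qquad P_GV=A_G^{-1/4}VB_G^{-1/4}.$$
The *bias* is $\mathcal E=\mathbb E[P_GG]-P\bar G$. We use the mutually dual norms
$$\|V\|_P=\|A^{-1/8}VB^{-1/8}\|,\qquad\|V\|_{P^{-1}}=\|A^{1/8}VB^{1/8}\|.$$

Let $S=bG^\top G$ have eigenvalues $s_j$, and let $\Xi_t=bG^\top(A_G+tI)^{-1}G$. Since $A_G\succeq bGG^\top$,
$$0\preceq\Xi_t\preceq S(S+tI)^{-1}\preceq I .$$

### A.2 One Factor

**Lemma A.1.** Let $\vartheta\equiv1$ or $\vartheta(t)=\min\{1,\sqrt t\}$, and suppose $\bar A\preceq\kappa A\vartheta(A)$. Let $\alpha\in\{0,1/8\}$, or let $\alpha=1/4$ with $\vartheta\equiv1$. For every matrix $W$, possibly depending on $G$,
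$$\big\|A^\alpha\,\mathbb E[(A_G^{-1/4}-A^{-1/4})GW]\big\|^2\le c_0\kappa\int_0^\infty t^{2\alpha-1/2}\vartheta(t)\,\mathbb E\|\Xi_tW\|^2\,dt .$$

*Proof.* **Step 1: Resolvents.** The resolvent identity gives
$$(A_G^{-1/4}-A^{-1/4})G=-c_0\int_0^\infty t^{-1/4}(A+tI)^{-1}G\,\Xi_t\,dt .$$

**Step 2: Whitening.** Let $\tilde G=(\kappa A\vartheta(A))^{-1/2}G$ and $Y_t=\mathbb E[\tilde G\,\Xi_tW]$. Since $\mathbb E\tilde G\tilde G^\top\preceq I$, every fixed matrix $Q$ satisfies
$$\langle Q,Y_t\rangle=\mathbb E\langle\tilde G^\top Q,\Xi_tW\rangle\le\|Q\|\,(\mathbb E\|\Xi_tW\|^2)^{1/2}.$$
Hence $\|Y_t\|^2\le\mathbb E\|\Xi_tW\|^2$.

**Step 3: Row by row.** Work in an eigenbasis of $A$. If row $j$ has eigenvalue $\lambda$, that row of the matrix to be bounded is
$$-c_0\lambda^\alpha\sqrt{\kappa\lambda\vartheta(\lambda)}\int_0^\infty t^{-1/4}(\lambda+t)^{-1}(Y_t)_j\,dt .$$
By Cauchy–Schwarz, its squared norm is at most $c_0^2\kappa J\int_0^\infty t^{2\alpha-1/2}\vartheta(t)\|(Y_t)_j\|^2dt$, where
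$$J=\int_0^\infty\frac{\vartheta(\lambda)}{\vartheta(\lambda u)}\,\frac{u^{-2\alpha}}{(1+u)^2}\,du .$$
The ratio is at most $1+u^{-1/2}$, and it equals $1$ when $\vartheta\equiv1$. Also $\int_0^\infty u^{-x}(1+u)^{-2}du=\pi x/\sin\pi x$. So for $\alpha=0,\frac18,\frac14$, the integral $J$ is at most $1+\pi/2$, $\pi\sqrt2$ and $\pi/2$ respectively. In each case $c_0J\le1$. Summing over rows and applying Step 2 proves the lemma. ∎

### A.3 Both Factors

Let $h(x)=\min\{x,\sqrt x\}$. This function is concave, subadditive and $1$-Lipschitz.

**Lemma A.2.** (i) If $\bar A\preceq\kappa A$ and $\bar B\preceq\kappa B$, then
$$\|\mathcal E\|_{P^{-1}}^2\le4\kappa b\,\mathbb E\|G\|_P^2,\qquad\|P^{-1}\mathcal E\|^2\le\kappa b\,\mathbb E\|G\|^2 .$$

(ii) If $\bar A\preceq A\vartheta(A)$ and $\bar B\preceq B\vartheta(B)$ for $\vartheta(t)=\min\{1,\sqrt t\}$, then
$$\|\mathcal E\|_{P^{-1}}^2\le6\,\mathbb E\operatorname{tr}h(bG^\top G).$$

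*Proof.* Split $\mathcal E=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\mathbb E[(A_G^{-1/4}-A^{-1/4})GB_G^{-1/4}],\qquad\mathcal E_2=A^{-1/4}\,\mathbb E[G(B_G^{-1/4}-B^{-1/4})].$$
Lemma A.1 applies to $\mathcal E_2$ after transposition.

**Step 1: The first bound in (i).** For $\mathcal E_1$, take $\alpha=1/8$ and $W=B_G^{-1/4}B^{1/8}$. Then $WW^\top\preceq B_G^{-1/4}\preceq B^{-1/4}$, so $\|\Xi_tW\|^2\le\operatorname{tr}(\Xi_tB^{-1/4})$. Moreover,
$$c_0\int_0^\infty t^{-1/4}\Xi_t\,dt=bG^\top A_G^{-1/4}G\preceq bG^\top A^{-1/4}G.$$
Thus $\|\mathcal E_1\|_{P^{-1}}^2\le\kappa b\,\mathbb E\|G\|_P^2$. Taking $W=A^{-1/8}$ gives the same bound for $\mathcal E_2$.

**Step 2: The second bound in (i).** Take $\alpha=1/4$. Use $W=B_G^{-1/4}B^{1/4}$ for $\mathcal E_1$ and $W=I$ for $\mathcal E_2$. Both satisfy $WW^\top\preceq I$, and
$$\int_0^\infty\|\Xi_t\|^2dt\le\sum_j\int_0^\infty\Big(\frac{s_j}{s_j+t}\Big)^2dt=b\|G\|^2 .$$
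The claim follows because $4c_0<1$.

**Step 3: The two terms in (ii).** Put $m_j=\min\{1,s_j/t\}$. In an eigenbasis of $S$ we have $\Xi_t\preceq\operatorname{diag}(m_j)$, so $\|\Xi_t\|^2\le\sum_jm_j^{3/2}$.

We can also write $(\Xi_t)_{jl}=\sqrt{m_jm_l}\,C_{jl}$ with $0\preceq C\preceq I$. The rows and columns of $C$ have norm at most one. Since $B_G\succeq S+\lambda_{\min}(B)I$,
$$t^{1/4}\operatorname{tr}(\Xi_t^2B_G^{-1/4})\le\sum_{j,l:\,s_l>0}C_{jl}^2m_jm_l\Big(\frac t{s_l}\Big)^{1/4}\le\sum_{j,l}C_{jl}^2(m_jm_l)^{3/4}\le\sum_jm_j^{3/2}.$$
Direct integration gives $\int_0^\infty\min\{1,t^{-1/2}\}\,m_j^{3/2}\,dt\le3h(s_j)$.

Apply Lemma A.1 to $\mathcal E_1$ with the $\alpha$ and $W$ of Step 1, and to $\mathcal E_2$ with $\alpha=0$ and $W=I$. This shows that $\|A^{1/8}\mathcal E_1B^{1/8}\|^2$ and $\|A^{1/4}\mathcal E_2\|^2$ are each at most $\frac34\mathbb E\operatorname{tr}h(S)$.

**Step 4: Split the entries.** Use eigenbases of $A$ and $B$, with eigenvalues $\lambda_j$ and $\lambda'_l$. If $\lambda_j\ge\lambda_l'$, then $(\lambda_j\lambda_l')^{1/8}\le\lambda_j^{1/4}$. By Step 3, these entries contribute at most $3\,\mathbb E\operatorname{tr}h(S)$ to $\|\mathcal E\|_{P^{-1}}^2$. The same argument for $G^\top$, with $A$ and $B$ exchanged, bounds the remaining entries. ∎

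## Appendix B. Proofs of the Upper Bounds

### B.1 The Small-Step Limit

Suppose $(A^r,B^r)=\mathcal T(\hat A^r,\hat B^r)$ for a continuous map $\mathcal T$. Both averaging and (3) have this form. At a point $X$, let $G=\nabla f_i(X)$ for a uniformly chosen client, and let $(\Lambda,\Lambda')=\mathcal T(\bar A,\bar B)$. Define
$$
\begin{aligned}
V_k&=\mathbb E\big[(\beta_2^k\Lambda+\delta I+a_kGG^\top)^{-1/4}\,G\,(\beta_2^k\Lambda'+\delta I+a_kG^\top G)^{-1/4}\big],\\
V&=\frac1K\sum_kw_kV_k,\qquad\psi_k=\langle\bar G,V_k\rangle .
\end{aligned}\tag{4}
$$
Equilibria are the zeros of $V$.

Write $g=\|\bar G\|$ and $\tau^2=\mathbb E\|G\|^2\le g^2+\sigma^2$. The matrices $\Sigma=\bar A-\bar G\bar G^\top$ and $\Sigma'=\bar B-\bar G^\top\bar G$ are positive semidefinite, with traces at most $\sigma^2$.

**Lemma B.1.** $\displaystyle\limsup_{\eta\to0}\limsup_{R\to\infty}\frac1R\sum_{r<R}\sum_kw_k\psi_k(X^r)\le0$.

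*Proof.* Constants in this proof may depend on everything except $\eta$ and $r$. All $U_{i,k}$ and $D^r$ have norm at most $\Gamma/\sqrt\delta$. So a gradient computed by client $i$ in round $r-l$ is within $O((l+1)\eta)$ of $\nabla f_i(X^r)$.

Summing the geometric weights gives $\hat A^r=\bar A(X^r)+O(\eta+\beta_2^{Kr})$, and likewise for $\hat B^r$. Uniform continuity on compact sets then gives $U^r=V(X^r)+e_r$, where $\limsup_r\|e_r\|\to0$ as $\eta\to0$.

By (1), the sequence $\tilde X^r=X^r-\frac\beta{1-\beta}K\eta D^r$ satisfies $\tilde X^{r+1}=\tilde X^r-K\eta U^r$. It stays within $O(\eta)$ of $X^r$, so smoothness gives
$$f(\tilde X^{r+1})\le f(\tilde X^r)-K\eta\langle\nabla f(X^r),V(X^r)+e_r\rangle+O(\eta^2).$$
Sum over $r<R$, divide by $\eta R$, and use that $f$ is bounded below. ∎

### B.2 Proof of Theorem 5.4(a)

Use Appendix A with $A=\beta_2^k\bar A+\delta I$, $B=\beta_2^k\bar B+\delta I$ and $b=a_k$. We show that for every $k$,
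$$\psi_k\ge\frac{g^2}{4(g+2\sigma)}-27\theta\sigma.\tag{5}$$

**Step 1: The case $a_k\le1/9$.** Lemma A.2(i) applies with $\kappa=9/8$ and gives
$$\psi_k\ge\tfrac12\|\bar G\|_P^2-\tfrac12\|\mathcal E\|_{P^{-1}}^2\ge\tfrac14\|\bar G\|_P^2-\tfrac94a\,\mathbb E\|G-\bar G\|_P^2 .$$
Here $\|\bar G\|_P^2\ge g^2/\sqrt{\tau^2+\delta}\ge g^2/(g+2\sigma)$. We have $A\succeq\frac89\Sigma+\delta I$ and $\operatorname{tr}\Sigma^{1/2}\le\sqrt n\,\sigma$, and the same holds for $B$ and $\Sigma'$. Therefore
$$\mathbb E\|G-\bar G\|_P^2\le\tfrac12\operatorname{tr}(A^{-1/2}\Sigma)+\tfrac12\operatorname{tr}(B^{-1/2}\Sigma')\le\sqrt{9n/8}\;\sigma ,$$
which proves (5).

**Step 2: The case $a_k>1/9$.** Write $G=(GG^\top)^{1/4}O(G^\top G)^{1/4}$ with $O$ orthogonal. Since $A_G^{1/2}\succeq(bGG^\top)^{1/2}$, and similarly for $B_G$, we get $\|P_GG\|_{\rm op}\le b^{-1/2}\le3$. Hence
$$\mathbb E\langle G-\bar G,P_GG\rangle\le3\sqrt n\,\sigma\le27\theta\sigma.$$
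By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\langle G,P_GG\rangle\ge\mathbb E\frac{\|G\|^2}{(\beta_2^k\tau^2+\delta+a_k\|G\|^2)^{1/2}}\ge\frac{g^2}{\sqrt{\tau^2+\delta}} .$$
Subtracting proves (5).

**Step 3: Average over rounds.** Let $\bar g$ be the left side of Theorem 5.4(a). The map $x\mapsto x^2/(x+2\sigma)$ is convex and increasing. So (5) and Lemma B.1 give $\bar g^2\le108\,\theta\sigma(\bar g+2\sigma)$, which implies the claim. ∎

### B.3 Proof of Proposition 5.5

Let $P_k$ and $\mathcal E_k$ be the operator and the bias at step $k$ in B.2. At an equilibrium,
$$\sum_kw_kP_k\bar G=-\sum_kw_kP_k(P_k^{-1}\mathcal E_k).$$
In eigenbases of $\bar A$ and $\bar B$, each $P_k$ multiplies every entry by a positive number. For a fixed entry, these numbers differ across $k$ by a factor of at most $(1-a)^{-1/2}$. Comparing entries and using the triangle inequality gives $g\le(1-a)^{-1/2}\max_k\|P_k^{-1}\mathcal E_k\|$.

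Lemma A.2(i) with $\kappa=1/(1-a)$ now gives $g^2\le\frac a{(1-a)^2}(g^2+\sigma^2)$. For $a\le1/4$, this implies $g^2\le4a\sigma^2$. ∎

### B.4 Proof of Theorem 5.6(b)

Let $\nu=\gamma/\rho\le1/8$ and $y=4\nu n^{1/3}=4800\chi$. Define
$$g_*=17\sqrt\chi\,\sigma\quad\text{if }y\le1,\qquad g_*=3y^{3/8}\sigma\quad\text{if }y>1.$$
Then $g_*\lesssim\min\{\chi^{1/2},\chi^{3/8}\}\sigma$. Consider any tuple of client gradients with variance at most $\sigma^2$. We show that if $\psi_k\le0$ for some $k$, then $g\le g_*$. We may assume $g>0$.

**Step 1: Normalize.** Let $T=\operatorname{tr}\bar A^{2/3}+\operatorname{tr}\bar B^{2/3}$. Replacing $(G,\sigma,\delta)$ by $(sG,s\sigma,s^2\delta)$ preserves the claim and multiplies $\tau^2/T$ by $s^{2/3}$. So we may assume
$$\tau^2=2\nu T.\tag{6}$$
Hölder's inequality gives $T\le2n^{1/3}\tau^{4/3}$, and hence $\tau^{2/3}\le y$.

Now $\Lambda=\gamma(\bar A+\bar A^{2/3})$. Divide both factors in (4) by $\gamma\beta_2^k\ge\gamma/2$, which preserves the sign of $\psi_k$. This puts us in the setting of Lemma A.2(ii), with
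$$A=\bar A+\bar A^{2/3}+\delta'I,\quad B=\bar B+\bar B^{2/3}+\delta'I,\quad b\le\frac1{600},\quad\delta'\le\frac{\sigma^2}{2\nu n}.$$
Since $\psi_k\le0$ forces $\|\bar G\|_P\le\|\mathcal E\|_{P^{-1}}$, we obtain
$$\|\bar G\|_P^2\le6\,\mathbb E\operatorname{tr}h(bG^\top G).\tag{7}$$

**Step 2: The case $y\le1$.** Here $\tau\le1$, so $A,B\preceq(2\tau^{4/3}+\delta')I$. Also $\tau^2\delta'\le y^3\sigma^2/(2\nu n)\le2y^2\sigma^2$. Using $h(x)\le x$ in (7),
$$g^2\le6b\tau^2\big(\sqrt2\,\tau^{2/3}+\sqrt{\delta'}\big)\le6\sqrt2\,by(\tau^2+\tau\sigma)\le17by(g^2+\sigma^2).$$
Since $17by\le1/2$ and $by\le8\chi$, we get $g^2\le272\chi\sigma^2\le g_*^2$.

**Step 3: The case $y>1$, small singular values.** We may assume $g>2\sigma$. Then $\delta'\le\tau^2/(2\nu n)\le32\nu^2\le1$. Hence $A\preceq2(\bar A+I)$ and $B\preceq2(\bar B+I)$.

Choose bases in which $\bar G=\operatorname{diag}(g_j)$ with $g_j\ge0$, and let $\Omega=\sum_jh(g_j^2)$. In these bases,
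$$(A^{1/2})_{jj}\le\sqrt{A_{jj}}\le2\max\{1,g_j\}+\Sigma_{jj},$$
and likewise for $B$. For $Q=\frac12\operatorname{diag}(\min\{1,g_j\})$, we have $2\langle\bar G,Q\rangle=\Omega$ and
$$\|Q\|_{P^{-1}}^2\le\tfrac12\sum_jQ_{jj}^2\big[(A^{1/2})_{jj}+(B^{1/2})_{jj}\big]\le\Omega/2+\sigma^2/4 .$$
Therefore $\|\bar G\|_P^2\ge2\langle\bar G,Q\rangle-\|Q\|^2_{P^{-1}}\ge\Omega/2-\sigma^2/4$.

On the other side of (7), we have $h(bx)\le\sqrt b\,h(x)$ and $6\sqrt b\le1/4$. Concavity gives
$$\mathbb E\operatorname{tr}h(G^\top G)\le\sum_jh(g_j^2+\Sigma'_{jj})\le\Omega+\sigma^2 .$$
So (7) yields $\Omega\le2\sigma^2$.

**Step 4: The case $y>1$, conclusion.** Subadditivity gives $\min\{g^2,g\}\le\Omega\le2\sigma^2$. Since $g>2\sigma$, it follows that $g\le2\sigma^2$.

Next, treat $g_j\le1$ and $g_j>1$ separately to obtain
$$\operatorname{tr}\bar A^{2/3}\le\sum_j(g_j^2+\Sigma_{jj})^{2/3}\le\sum_j\Big[g_j^2+\big(h(g_j^2)+\Sigma_{jj}\big)^{2/3}\Big]\le g^2+n^{1/3}(3\sigma^2)^{2/3}.$$
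The same bound holds for $\bar B$. By (6), $g^2\le4\nu g^2+y(3\sigma^2)^{2/3}$, and so $g^3\le3(2y)^{3/2}\sigma^2$. Multiplying by $g\le2\sigma^2$ gives $g^4\le17y^{3/2}\sigma^4\le g_*^4$.

**Step 5: Return to the trajectory.** Fix a problem and $g'>g_*$. The gradient tuples with norms at most $\Gamma$, variance at most $\sigma^2$ and $g\ge g'$ form a compact set. Every $\psi_k$ is continuous and positive on this set, so it is bounded away from zero there. If $\liminf_r\|\nabla f(X^r)\|>g'$ held for arbitrarily small $\eta$, Lemma B.1 would fail. Hence $\Phi\le g_*$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The Hard Family

For a matrix $H\ne0$ and matrices $Z_i$ with $\mathbb EZ_i=0$, let
$$f_i(X)=\phi(\langle H,X\rangle)+\langle Z_i,X\rangle,\qquad\phi(0)=0,\qquad\phi'(t)=\min\{1,Lt_+/\|H\|^2\}.\tag{8}$$
These clients are convex and satisfy Assumption 5.1. Their gradients are $\phi'H+Z_i$ with $\phi'\in[0,1]$, and $\nabla f_i-\nabla f=Z_i$.

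**Lemma C.1 (Ascent).** Suppose $\sum_{r<R}\langle H,U^r\rangle\le C-cR$ for all $R$, where $c>0$. If the stepsizes are nonincreasing with infinite sum, then $f(X^R)\to\infty$, and $\nabla f(X^R)=H$ for all large $R$.

*Proof.* By (1), $\sum_{r<R}D^{r+1}=\sum_{r<R}U^r-\frac\beta{1-\beta}D^R$, and $D^R$ is bounded. So $\sum_{r<R}\langle H,D^{r+1}\rangle\le C'-cR$. Summation by parts gives
$$\langle H,X^R\rangle\ge\langle H,X^0\rangle+K\Big(c\sum_{r<R}\eta_r-C'\eta_0\Big)\to\infty.\qquad∎$$

In C.2 and C.3, $H$ and all $Z_i$ are diagonal. Under an admissible rule, all factors and updates are then diagonal too.

Let $1/p\ge5$ be an integer dividing $N$, and let $s>0$. Call coordinate $j$ a *$(p,s)$-spike* if $H_{jj}=ps/2$, and $(Z_i)_{jj}$ equals $(1-p)s$ for a fraction $p$ of the clients and $-ps$ for the others. Its variance across clients is at most $ps^2$.

**Lemma C.2 (Spikes).** Let $\mu_j=\max\{A^r_{jj},B^r_{jj}\}$. Wherever the iterates are, a $(p,s)$-spike satisfies
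$$U^r_{jj}\le w\left[\frac{2.5\,p}{\sqrt a}-\frac{0.4\,ps}{(\mu_j+\delta+p^2s^2)^{1/2}}\right].$$

*Proof.* Concavity gives $a_k\ge ak/K$. Since $w_k$ is nondecreasing, Chebyshev's sum inequality gives
$$\frac1K\sum_k\frac{w_k}{\sqrt{a_k}}\le\frac{2w}{\sqrt a}.\tag{9}$$

A client in the minority sees gradient entries in $[0.8s,s]$. Its momentum is at most $w_ks$, and both of its factors are at least $a_k(0.8s)^2$. So its update is at most $1.25\,w_k/\sqrt{a_k}$.

The other clients form a fraction of at least $0.8$ and see entries in $[-ps,-ps/2]$. Their momentum is at most $-w_kps/2$, and their damped factors are at most $\mu_j+\delta+p^2s^2$. Averaging over clients and steps gives the bound. ∎

In C.2 and C.3, coordinates $2,\dots,n$ are $(p,s)$-spikes with $ps^2=\sigma^2/(4n)$. Thus $H_{jj}=\sqrt p\,\sigma/(4\sqrt n)$ and $\delta\le ps^2$. Coordinate $1$ has $H_{11}=g$ and variance at most $\sigma^2/4$. Hence $\mathbb E\|Z_i\|^2\le\sigma^2/2$ and $\|H\|\ge g$.

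### C.2 Proof of Theorem 5.4(b)

**Step 1: The spikes ascend.** Take $1/p=\lceil400/a\rceil$. Under averaging, $\mu_j\le ps^2+p^2s^2$. Lemma C.2 gives
$$U^r_{jj}\le w\sqrt p\,\big(1/8-0.4/\sqrt{2.4}\big)\le-w\sqrt p/8.$$
Since $n-1\ge n/2$ and $p\ge a/401$,
$$\sum_{j\ge2}H_{jj}U^r_{jj}\le-c_1w\theta\sigma,\qquad c_1=\frac1{64\cdot401}.\tag{10}$$

**Step 2: Coordinate 1 when $\theta\le1$.** Let $(Z_i)_{11}=\pm\sigma/2$, with each sign on half of the clients. Let $g=\sigma\sqrt{c_1\theta/6}\le\sigma/2$, and put $y_k=\beta_2^kA^r_{11}+\delta+a_k\sigma^2/4$.

The positive clients have momentum at most $w_k(\sigma/2+g)$ and damped factors at least $y_k$. The negative clients have momentum at most $-w_k(\sigma/2-g)$ and damped factors at most $y_k$. So the mean update at step $k$ is at most $w_kg/\sqrt{y_k}$.

Since $A_{11}^r\ge(1-\beta_2^{Kr})\sigma^2/8$, we have $y_k\ge\sigma^2/9$ for all large $r$. For these rounds,
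$$gU^r_{11}\le3wg^2/\sigma=c_1w\theta\sigma/2 .$$

**Step 3: Coordinate 1 when $\theta>1$.** Let $(Z_i)_{11}=0$ and $g=c_1\theta\sigma/8$. For one client in one round, let $x_k\in[0,g]$ be its gradient entry and $v_k\in[\delta,g^2+\delta]$ its damped factor entry.

Since $\beta_1\le\beta_2$, we have $v_k\ge\beta_1^{k-l}v_l$ for $l\le k$. Concavity gives $w_K\le2w$. Therefore
$$\sum_k(U_{i,k})_{11}\le(1+\sqrt{\beta_1})(1-\beta_1^{K/2})\sum_k\frac{x_k}{\sqrt{v_k}}\le4w\sum_k\frac{x_k}{\sqrt{v_k}}.$$

We bound the last sum with a logarithmic potential, as in Défossez et al. (2022). We have $(1-\beta_2)x_k^2\le v_k-\beta_2v_{k-1}$, and $u\ge1+\log u$ for $u>0$. Hence
$$\frac{x_k}{\sqrt{v_k}}\le\frac12+\frac{x_k^2}{2v_k}\le1+\frac{\beta_2}{2(1-\beta_2)}\log\frac{v_k}{v_{k-1}} .$$
Because $\mathbb E\log v_K\le\log(A_{11}^{r+1}+\delta)$, the logarithms telescope over both steps and rounds. This gives
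$$\sum_{r<R}gU^r_{11}\le4wgR+C=c_1w\theta\sigma R/2+C .$$

**Step 4: Conclude.** In both cases, (10) shows that Lemma C.1 applies, and $g\gtrsim(\sqrt\theta+\theta)\sigma$.

Use $N=2/p$ clients, indexed by a sign and a residue modulo $1/p$. Each client takes the value $(1-p)s$ on the spike coordinates in its residue class. If $an\ge401$, then $np\ge1$, so each client has at most $2np$ such coordinates. Hence $\|Z_i\|^2\le\sigma^2/4+3nps^2=\sigma^2$. ∎

*Remark.* Algorithm 1 updates the factors before using them, as the appendix algorithms of Liu et al. do. The indices in their Algorithm 2 suggest the opposite order. The counterexample also covers that order when $\beta_1=0$, $\theta\le1$ and $K\ge21$. For large $r$, the minority's first step adds at most $1.3\sqrt p/K\le\sqrt p/16$ to the bound on $U^r_{jj}$. Step 2 holds with $y_{k-1}$ in place of $y_k$. So it suffices to halve $c_1$.

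### C.3 Proof of Theorem 5.6(a)

**Step 1: The spikes ascend under every rule.** Let $z=\max\{g,\sigma\}$ and $1/p=\lceil125^2\rho z^2/(a\sigma^2)\rceil$. We have
$$\operatorname{tr}\hat A^r\le2\|H\|^2+2\,\mathbb E\|Z_i\|^2\le4z^2,$$
so the trace budget gives $\sum_j\mu_j\le8\rho z^2$. The mean of $\mu_j+\delta+p^2s^2$ over $j\ge2$ is therefore at most $25\rho z^2/n$.

By Lemma C.2 and the convexity of $x^{-1/2}$, the mean of $U_{jj}^r$ over $j\ge2$ is at most $(0.02-0.04)\,w\sqrt p\,\sigma/(z\sqrt\rho)$. Thus, in every round,
$$\sum_{j\ge2}H_{jj}U^r_{jj}\le-\frac{wp\sqrt n\,\sigma^2}{400z\sqrt\rho}\le-\frac{c_2w\chi^{3/2}\sigma^4}{\sqrt a\,z^3},\qquad c_2=\frac1{800\cdot125^2}.\tag{11}$$

**Step 2: The case $c_2\chi^{3/2}\le4$.** Make coordinate $1$ a $(p_1,s_1)$-spike, with
$$p_1s_1^2=\sigma^2/4,\qquad1/p_1=\lceil20/(c_2^{2/3}\chi)\rceil\ge5.$$
Then $g=\sqrt{p_1}\,\sigma/4\gtrsim\sqrt\chi\,\sigma$ and $z=\sigma$. Lemma C.2 gives $gU^r_{11}\le\frac58wp_1^{3/2}\sigma/\sqrt a$. This is less than half the magnitude of the last bound in (11), so Lemma C.1 applies.

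**Step 3: The case $c_2\chi^{3/2}>4$.** Let $(Z_i)_{11}=0$ and $g=z=(c_2\chi^{3/2}/4)^{1/4}\sigma$. The last bound in (11) then equals $-4wg/\sqrt a$. If $\phi'=1$ at every local iterate of round $r$, then (9) gives $U^r_{11}\le2w/\sqrt a$, and so $\langle H,U^r\rangle<0$.

For $\eta\le1$, the local iterates lie within $K\Gamma/\sqrt\delta$ of $X^r$. Choose the initial point so that
$$\langle H,X^0\rangle\ge\|H\|^2/L+K\Gamma\|H\|/\sqrt\delta .$$
Induction with (1) shows that $\langle H,D^r\rangle\le0$, that $\langle H,X^r\rangle$ never decreases, and that $\phi'=1$ throughout. Hence $\|\nabla f(X^r)\|\ge g\gtrsim\chi^{3/8}\sigma$ for all $r$. ∎

### C.4 Proof of Proposition 5.7

We use the known failure of averaged signs (Karimireddy et al., 2019), with gradients chosen to have identical Kronecker factors.

Let $W$ be an $m\times m$ Hadamard matrix. Put $s=\sigma/(11m)$ and $g=m\sigma/25$. For $(x_i,y_i)=(7,-1),(-1,7),(-5,-5)$, define the block-diagonal matrices
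$$G_i=g\ \oplus\ \left[s\begin{pmatrix}x_i&-y_i\\y_i&x_i\end{pmatrix}\otimes W\right].$$
Use (8) with $H=\mathbb EG_i$ and $Z_i=G_i-H$. Then $\|Z_i\|\le32ms/3\le\sigma$.

While $\phi'=1$, client $i$ sees the constant gradient $G_i$. Since $x_i^2+y_i^2=50$ for all three clients,
$$G_iG_i^\top=G_i^\top G_i=g^2\oplus50ms^2I.$$
So the clients' factors are identical and diagonal, and the QR bases remain $I$. The Adam direction is $(w_k/\sqrt{a_k})\operatorname{sign}(G_i)$, with the sign taken entrywise.

The pairs $(x_i,y_i)$ have mean $(\frac13,\frac13)$, while their signs have mean $(-\frac13,-\frac13)$. Therefore
$$\langle H,\mathbb E\operatorname{sign}(G_i)\rangle=g-\frac{4m^2s}9=\Big(\frac4{100}-\frac4{99}\Big)m\sigma<0 .$$
The updates are bounded. As in Step 3 of C.3, a large enough $\langle H,X^0\rangle$ keeps $\phi'=1$ forever. Lemma C.1 gives $f(X^r)\to\infty$, and $\|\nabla f(X^r)\|=\|H\|\ge g=(n-1)\sigma/50$ for all $r$. ∎
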